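\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DSP}{\mathrm{DSP}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\JB}{\mathrm{JB}}
\newcommand{\LLM}{\mathrm{LLM}}

\title{Coupled Perturbations: An Optimal Certificate for SmoothLLM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SmoothLLM defends against jailbreaks by voting over $N$ randomly perturbed copies of a prompt. Kumarappan and Mehrotra certified this vote for $(k,\varepsilon)$-unstable suffixes by a tail of $\Bin(N,p(1-\varepsilon))$, where $p$ is the chance that a copy changes at least $k$ suffix characters. We obtain a stronger certificate from the same assumption, perturbation law, vote and number of queries by drawing the copies jointly. Up to rounding, the binomial becomes $\Bin(Np,1-\varepsilon)$, although the defense does not know where the suffix begins. With $\gamma=p(1-\varepsilon)-\frac12$, the number of queries for failure probability $\delta$ falls from order $\gamma^{-2}\log(1/\delta)$ to $O((\varepsilon+\gamma)\gamma^{-2}\log(1/\delta))$. The certificate is optimal, up to rounding and three binomial trials, among all adaptive defenses that dominate SmoothLLM. This first sampler uses the value of $k$. A second sampler attains the optimal error exponent for all $k$, all $\varepsilon$ and all suffix lengths simultaneously.
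\end{abstract}

\section{Introduction}

An aligned Large Language Model (LLM) can be made to answer a harmful request by appending an adversarial suffix to it~\cite{zou}. SmoothLLM~\cite{robey} exploits the fragility of such suffixes: it queries the model on $N$ randomly edited copies of the prompt and follows the majority.

Kumarappan and Mehrotra~\cite{km} analyzed this defense under $(k,\varepsilon)$-instability, which says that a copy with at least $k$ changed suffix characters jailbreaks with probability at most $\varepsilon$. Let $p$ be the probability of making that many changes. Their main result bounds the defense success probability (DSP) by
\begin{equation}\label{eq:old}
\DSP\ \ge\ \Pr\big[\Bin(N,\,p(1-\varepsilon))\ge N/2\big].
\end{equation}
For independent copies, \eqref{eq:old} cannot be improved. It accounts, however, for two kinds of bad luck. A well-perturbed suffix may still jailbreak, and too few copies may be well perturbed. The second kind is created by the defense itself.

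We remove it by coupling the copies. When $Np$ is an integer and $Np(1-\varepsilon)\ge\lceil N/2\rceil$, our certificate reads
\begin{equation}\label{eq:new}
\DSP\ \ge\ \Pr\big[\Bin(Np,\,1-\varepsilon)\ge N/2\big]
\end{equation}
(Proposition~\ref{prop:strat}). In this regime the error exponent is strictly larger than that of \eqref{eq:old} whenever $p<1$, and the ratio of the two is unbounded. We prove a matching converse for defenses that query arbitrary strings adaptively and are told where the suffix begins (Proposition~\ref{prop:opt}). Finally, since different attacks have different thresholds $k$, we construct a single coupling that attains the optimal exponent for all of them (Proposition~\ref{prop:univ}). This coupling also strengthens the certificate that \cite{km} derives from a fitted attack success curve (Proposition~\ref{prop:curve}).

\section{Related work}

Robey et al.~\cite{robey} certified SmoothLLM for $\varepsilon=0$, and \cite{km} extended the certificate to $\varepsilon>0$. Lin et al.~\cite{lin} later treated general smoothing defenses, obtaining failure probability $\delta$ from $\ln(1/\delta)/(2\gamma^2)$ queries when one copy is refused with probability $\frac12+\gamma$. All three use independent copies. Chen et al.~\cite{chen} and Cheng et al.~\cite{cheng} certify a different quantity, a radius of token substitutions within which a smoothed decision is constant. Levine and Feizi~\cite{lf} remove sampling error against image patches by enumerating a small family of ablations, whereas swap perturbations are too numerous to enumerate.

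Our tools come from sampling theory. The first sampler is classical stratification~\cite{cochran}, applied to a statistic that serves every suffix length, and its analysis rests on a comparison theorem of Hoeffding~\cite{h56}. The second sorts $N$ Markov chains at each step, as in the Array-RQMC method of L'Ecuyer, L\'ecot and Tuffin~\cite{llt}, and advances them by dependent rounding~\cite{dt}. Rounding along a random pair of coordinates, with a product inequality whose exponent is close to one, is due to Harris, Pensyl, Srinivasan and Trinh~\cite{harris}; see also Bansal~\cite{bansal}. We confine these moves to a sliding window so that every prefix sum is controlled. The aim of balancing chosen statistics while keeping all others concentrated is shared with Harshaw et al.~\cite{harshaw}.

\section{Methodology}

\subsection{Preliminaries: the SmoothLLM framework}

Let $P=[G;S]\in\mathcal A^m$ consist of a goal $G$ and a suffix $S$ of length $m_S$. A judge $\JB$ labels each response $1$ (jailbreak) or $0$, and we call the latter a \emph{refusal}. The LLM may sample its output. Write $r(Q)=\Pr[\JB(\LLM(Q))=0]$, with fresh randomness in each call.

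Let $\mu=\mathbb P_q(P)$ be the perturbation law on $\mathcal A^m$ and put $M=\lfloor qm\rfloor$. \texttt{RandomSwapPerturbation} resamples a uniformly random set of $M$ positions, and \texttt{RandomPatchPerturbation} resamples a uniformly random block of $M$ consecutive positions. New characters are independent and uniform, either on $\mathcal A$ or on the characters different from the old one. We allow both conventions. The \emph{refusal rate} of the prompt is $\rho=\E_\mu r$.

\begin{definition}[Majority vote]
Put $h=\lceil N/2\rceil$. Given copies $Q_1,\dots,Q_N$, let $R$ be the number of refusals. The vote \emph{blocks} if $R\ge h$ and \emph{accepts} otherwise. The DSP is the probability of blocking. SmoothLLM is this vote with independent copies from $\mu$.
\end{definition}

Throughout, $B(n,\theta)=\Pr[\Bin(n,\theta)\ge h]$, so SmoothLLM blocks with probability $B(N,\rho)$. Number the positions of the prompt from the right. Let $D_s(Q)$ count the positions among $1,\dots,s$ at which $Q$ differs from $P$, and set $E_{s,k}=\{Q\in\mathcal A^m:D_s(Q)\ge k\}$ for $1\le k\le s\le m$.

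\begin{definition}[$(k,\varepsilon)$-unstable~\cite{km}]
Let $E=E_{m_S,k}$ have positive probability. The suffix $S$ is $(k,\varepsilon)$-unstable if $\E_\mu[1-r\mid E]\le\varepsilon$.
\end{definition}

For such a suffix we write
\[
p=\mu(E),\qquad \alpha=p(1-\varepsilon),\qquad \gamma=\alpha-\tfrac12 .
\]
For swaps that always change the character, $p=\sum_{i\ge k}\binom{m_S}{i}\binom{m-m_S}{M-i}/\binom mM$, and Proposition~1 of \cite{km} is the bound $\DSP\ge B(N,\alpha)$. Let $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. For $\gamma>0$, the error exponents of \eqref{eq:old} and \eqref{eq:new} are, respectively,
\[
I_0=\kl\big(\tfrac12,\alpha\big),\qquad I=p\,\kl\Big(\frac1{2p},\,1-\varepsilon\Big).
\]

\subsection{Threat model}

As in \cite{km}, the prompt is fixed before the defense draws its randomness. The attacker may know the sampler and chooses the suffix length, which the defense is not told.

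A defense could raise its DSP simply by blocking more prompts, so a fair comparison must also protect prompts that the model usually answers. An \emph{$N$-query defense} is a randomized procedure that receives $P$, queries $N$ arbitrary strings adaptively, sees their $\JB$ labels, and then blocks or accepts.

\begin{definition}[Domination]
An $N$-query defense \emph{dominates SmoothLLM} if, for every LLM, its blocking probability is at least $B(N,\rho)$ when $N\rho\ge h$ and at most $B(N,\rho)$ when $N\rho\le h-1$.
\end{definition}

Thus, outside a window of refusal rates of width $1/N$, such a defense errs no more often than SmoothLLM in either direction.

\subsection{Proposed coupled certification}

Let $\tau(Q)=\min\{s:D_s(Q)\ge k\}$, with $\min\emptyset=\infty$. Since $E_{s,k}=\{\tau\le s\}$, this one statistic determines whether a copy is well perturbed for every suffix length.

\begin{definition}[Stratified sampler]
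Independently for $j=1,\dots,N$, draw $U_j$ uniformly from $(\frac{j-1}N,\frac jN]$, let $t_j$ be the least $t$ with $\mu(\tau\le t)\ge U_j$, and draw $Q_j$ from $\mu(\,\cdot\mid\tau=t_j)$.
\end{definition}

After a random shuffle, which does not affect the vote, each copy has law $\mu$. For swaps that always change the character, conditioning on $\tau=t$ means selecting position $t$, together with $k-1$ uniform positions below it and $M-k$ above it.

\begin{prop}[Certificate for the stratified sampler]\label{prop:strat}
For any perturbation law on $\mathcal A^m$, the majority vote with the stratified sampler dominates SmoothLLM. If $S$ is $(k,\varepsilon)$-unstable, then the following hold.
\begin{enumerate}
\item[(i)] For every $n\le N$ such that $b_n:=\min(n,Np)-Np\varepsilon\ge h$,
\[
\DSP\ge B(n,b_n/n).
\]
In particular, if $N\alpha\ge h$, then
\[
\DSP\ \ge\ B\Big(\lceil Np\rceil,\frac{N\alpha}{\lceil Np\rceil}\Big)\ \ge\ B(N,\alpha).
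\]
\item[(ii)] If $\gamma>0$, then $\DSP\ge1-\delta$ whenever
\[
N\ \ge\ \frac{2(\varepsilon+\gamma)}{\gamma^2}\ln\frac1\delta+\frac{\sqrt{2\ln(1/\delta)}}{\gamma}.
\]
For fixed $\gamma,\varepsilon>0$, we have $1-\DSP\le\exp(-NI+O(1))$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof Sketch]
Copy $j$ lies in $E$ exactly when $U_j\le p$. The guaranteed refusals are therefore concentrated in the first $\lceil Np\rceil$ copies, and Hoeffding's comparison theorem bounds their sum by a binomial. Appendix~\ref{app:strat} has the full proof.
\end{proof}

\begin{remark}[Patch perturbations]
If every character of a patch is changed, a patch starting at position $i$ has $\tau=i+k-1$. The stratified sampler is then the same for all $k\le M$.
\end{remark}

For the converse, let $\LLM_\theta$ be the model with $r=\theta$ on $E$ and $r=0$ on all other strings. The prompt $P$ jailbreaks $\LLM_{1-\varepsilon}$, and its suffix is $(k,\varepsilon)$-unstable for that model. SmoothLLM has DSP exactly $B(N,\alpha)$ on it, so \eqref{eq:old} is tight for independent copies.

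\begin{prop}[Optimality]\label{prop:opt}
Let $\gamma>0$ and $N\ge5$. The following bounds hold on $\LLM_{1-\varepsilon}$, even for defenses that know $m_S$, $k$ and $\varepsilon$.
\begin{enumerate}
\item[(i)] Every $N$-query defense that dominates SmoothLLM has
\[
\DSP\le B(\lceil Np\rceil+3,\,1-\varepsilon).
\]
For fixed $\gamma,\varepsilon>0$, this gives $1-\DSP\ge\exp(-NI-O(\log N))$.
\item[(ii)] Write $Np=n+f$ with $n=\lfloor Np\rfloor$, and suppose $B(n,1-\varepsilon)\ge n/(n+1)$. Every majority vote over copies that are drawn before any query and have marginal law $\mu$ satisfies
\[
\DSP\le(1-f)B(n,1-\varepsilon)+fB(n+1,1-\varepsilon).
\]
\item[(iii)] Let $0<\beta\le\frac12$. Every $N$-query defense that accepts with probability at least $\frac12$ whenever $\rho\le\beta$ has
\[
1-\DSP\ge\Pr\big[\Bin(N,1-\varepsilon)<\lfloor N\beta/p\rfloor\big].
\]
\end{enumerate}
\end{prop}

\begin{proof}[Proof Sketch]
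A dominating defense must block once it has seen $h$ refusals. Its information about $\theta$ is therefore limited to the waiting time for $h$ successes of a coin of bias $\theta$, and the Neyman--Pearson lemma gives (i). Part (iii) is similar, and (ii) uses a supporting line. See Appendix~\ref{app:opt}.
\end{proof}

\begin{remark}[Tightness of the certificate]
By (ii), the bound \eqref{eq:new} is exactly minimax among all such couplings once it certifies failure probability at most $1/(N+1)$. By (iii), giving up domination gains little. Any defense that usually accepts prompts with $\rho<\frac12$ has exponent at most $I/p$, and $p>\frac12$.
\end{remark}

We next remove the dependence on $k$ for \texttt{RandomSwapPerturbation}. The events $E_{s,k}$ are not nested when both $s$ and $k$ vary, so no single ordering stratifies them all. We instead build the $N$ copies together, one position at a time.

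\begin{definition}[Window rounding]\label{def:round}
Fix an integer $L\ge5$. Given $y\in[0,1]^N$, call an index $j$ \emph{open} if $0<y_j<1$. While at least $L$ indices are open, perform the following move.
\begin{enumerate}
\item Let $W$ be the $L$ smallest open indices, and let $\eta=\min_{j\in W}\min(y_j,1-y_j)$.
\item Choose a uniform ordered pair $i\ne j$ in $W$. Add $\eta$ to $y_i$ and subtract $\eta$ from $y_j$.
\end{enumerate}
Finally, replace each open $y_j$ by an independent Bernoulli$(y_j)$ variable, and return the resulting $\xi\in\{0,1\}^N$.
\end{definition}

\begin{definition}[Universal sampler]
Draw one uniform point from each interval $(\frac{j-1}N,\frac jN]$ independently, and shuffle the points. Let $x_j$ be the quantile of $D_m$ under $\mu$ at the $j$th point. (If swaps always change the character, $x_j=M$.) For $n=m,m-1,\dots,1$:
\begin{enumerate}
\item Sort the copies by $x_j$, and apply window rounding to the numbers $x_j/n$ in this order.
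\item For each copy with $\xi_j=1$, mark position $n$ and decrease $x_j$ by one.
\end{enumerate}
Replace each marked character independently by a uniformly chosen different character.
\end{definition}

Each move closes an index with probability at least $1/L$, so the sampler makes at most $LNm$ moves in expectation. It uses none of $m_S$, $k$ and $\varepsilon$. With $H_n=\sum_{i\le n}1/i$, put
\[
\kappa=1-\frac2{L-1},\qquad V(s,k)=2+\frac{(s+1)(s+2)H_{s+1}}{k(s+1-k)}.
\]
When $k\le s/2$ is of order $qs$, the typical number of changes, $V(s,k)=O(q^{-1}\log s)$.

\begin{prop}[One certificate for all thresholds]\label{prop:univ}
Each copy produced by the universal sampler has the law $\mu$ of \texttt{RandomSwapPerturbation}. A prompt with $\rho<\frac12$ is blocked with probability at most $\exp(-\kappa N\,\kl(\frac12,\rho))$. For every $(k,\varepsilon)$-unstable suffix with $\gamma>0$, the following hold with $V=V(m_S,k)$.
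\begin{enumerate}
\item[(i)] If $\varepsilon>0$, then
\[
1-\DSP\le\exp\Big(-\kappa^2NI+\frac{L^2V}2\ln^2\Big(1+\frac{\gamma}{p\varepsilon}\Big)\Big).
\]
Taking $L=\max(5,\lceil N^{1/3}\rceil)$ gives $\exp(-NI+O(N^{2/3}))$ as $N\to\infty$.
\item[(ii)] If $\varepsilon=0$, then $1-\DSP\le\exp(-N^2\gamma^2/(4LV))$.
\item[(iii)] If $L=5$, then $\DSP\ge1-\delta$ whenever
\[
N\ge\frac{16(\varepsilon+\gamma)}{\gamma^2}\ln\frac1\delta+\frac{50V}{\varepsilon+\gamma}.
\]
\end{enumerate}
\end{prop}

The analysis of \cite{km} also uses a fitted attack success rate for each number of changes below $k$. The next result accepts any valid bounds of this kind.

\begin{prop}[Certificate from an attack success curve]\label{prop:curve}
Let $0=k_0<k_1<\dots<k_g\le m_S$ with $g\ge1$, and put $k_{g+1}=\infty$. Suppose that the class $C_i=\{k_i\le D_{m_S}<k_{i+1}\}$ has probability $p_i$ and conditional jailbreak probability at most $\varepsilon_i\in[0,1]$. For $\lambda\ge0$, set
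\[
\Lambda_i=-\ln\big(\varepsilon_i+(1-\varepsilon_i)e^{-\lambda}\big),\qquad T=\sum_{i=1}^g|\Lambda_i-\Lambda_{i-1}|,\qquad V=\max_{i\ge1}V(m_S,k_i).
\]
Then the universal sampler satisfies
\[
1-\DSP\le\exp\Big(-\kappa^2N\Big(\sum_ip_i\Lambda_i-\frac\lambda2\Big)+\frac{L^2VT^2}2\Big).
\]
\end{prop}

\begin{proof}[Proof Sketch for Propositions~\ref{prop:univ} and~\ref{prop:curve}]
The sampler has two properties. Every function of a copy obeys the Chernoff bound for independent samples, with its exponent multiplied by $\kappa$. Also, the number of copies in each $E_{s,k}$ has fluctuations of order at most $\sqrt{LV(s,k)}$, regardless of $N$. H\"older's inequality combines them. Appendices~\ref{app:sampler} and~\ref{app:univ} give the details.
\end{proof}

\begin{remark}[Relation to the fitted certificate]\label{rem:jensen}
Independent copies certify $B(N,\sum_ip_i(1-\varepsilon_i))$, whose error exponent is $\sup_{\lambda\ge0}(-\ln\sum_ip_ie^{-\Lambda_i}-\lambda/2)$. With $L$ of order $N^{1/3}$, Proposition~\ref{prop:curve} replaces $-\ln\sum_ip_ie^{-\Lambda_i}$ by $\sum_ip_i\Lambda_i$. By Jensen's inequality this is strictly larger for each $\lambda>0$, unless all classes of positive probability have the same $\varepsilon_i$.
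\end{remark}

\begin{remark}[Redrawing the batch]
A simpler way to reach the exponent $I$ is rerandomization~\cite{morgan}: redraw all $N$ copies until every count is within $O(\sqrt{N\log m})$ of its mean. This need not preserve the law of a copy, and the tolerance is smaller than the margin $N\gamma$ only when $N\gtrsim\gamma^{-2}\log m$. The universal sampler avoids both losses.
\end{remark}

\subsection{Sensitivity of the gain to $\varepsilon$ and $p$}

Assume $\gamma>0$. Remark~\ref{rem:jensen} with two classes shows that $I>I_0$ for $p<1$, while $I=I_0$ at $p=1$. The ratio is unbounded in two regimes.

First, fix $\frac12<p<1$ and let $\varepsilon\to0$. Then $I_0$ stays bounded, while $I=(p-\frac12)\ln(1/\varepsilon)+O(1)$. At $\varepsilon=0$, the setting of \cite{robey}, Proposition~\ref{prop:strat}(i) with $n=h$ gives $\DSP=1$ for every even $N$. Independent copies never certify this.

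Second, let $\varepsilon$ and $\gamma$ both be small. Then $I_0=-\frac12\ln(1-4\gamma^2)\sim2\gamma^2$, whereas inequality \eqref{eq:kl} below gives $I\ge\gamma^2/(2(\varepsilon+\gamma))$. For $\varepsilon=O(\gamma)$, the query cost falls from order $\gamma^{-2}$ to order $\gamma^{-1}$.

\subsection{A numerical case study}

Take the parameters of Figure~4 of \cite{km}: $m=240$, $m_S=100$, $q=0.10$, $k=8$ and $\varepsilon=0.05$. For swaps that always change the character, $p\approx0.8629$ and $\alpha\approx0.8198$. The exponent rises from $I_0\approx0.263$ to $I\approx0.526$. The table evaluates the bounds on $1-\DSP$ under the $(k,\varepsilon)$ assumption alone, without a fitted curve. The stratified column uses $n=8$, $17$ and $26$.

\begin{center}
\begin{tabular}{cccc}
\toprule
$N$ & Independent, \eqref{eq:old} & Stratified, Prop.~\ref{prop:strat}(i) & Lower bound, Prop.~\ref{prop:opt}(ii)\\
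\midrule
10 & $3.7\times10^{-3}$ & $5.0\times10^{-4}$ & $1.6\times10^{-4}$\\
20 & $2.2\times10^{-4}$ & $7.1\times10^{-7}$ & $4.8\times10^{-7}$\\
30 & $1.4\times10^{-5}$ & $3.0\times10^{-9}$ & $2.4\times10^{-9}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and future work}

Coupling the copies strengthens the $(k,\varepsilon)$ certificate without extra queries or a stronger assumption. The resulting exponent $I$ is the best available to any defense that dominates SmoothLLM, and a single sampler attains it for every threshold and suffix length.

The results have limits. They remain conditional on instability, which must be validated for each model and attack, and we ran no LLM experiments. The converse uses a model with randomized responses. The constants for the universal sampler are large, so at small $N$ the stratified certificate is the useful one. It remains open whether a sampler that does not know $k$ can match \eqref{eq:new} for swaps up to an absolute constant number of trials.

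\appendix

\section{Published results used in the proofs}

In (F1) and (F2), $X$ is a sum of $n$ independent Bernoulli variables, not necessarily identically distributed, and $b=\E X$.
\begin{enumerate}
\item[(F1)] If $b\ge h$, then $\Pr[X\ge h]\ge B(n,b/n)$. If $b\le h-1$, then $\Pr[X\ge h]\le B(n,b/n)$ \cite[Theorem 4]{h56}.
\item[(F2)] If $0\le x\le y\le b/n$, then $\Pr[X\le nx]\le e^{-n\,\kl(x,y)}$ \cite{h63}.
\item[(F3)] A centered random variable $Z$ with values in an interval of length $d$ satisfies $\E e^{tZ}\le e^{t^2d^2/8}$ for all real $t$ \cite{h63}.
\item[(F4)] If a binomial distribution has an integer mean, that mean is a median \cite{kb}.
\item[(F5)] If an integer random variable $Z$ has a log-concave mass function supported on an interval, then $\max_x\Pr[Z=x]^2\cdot\mathrm{Var}(Z)\le1$ \cite[Theorem 1.1]{bmm}.
\end{enumerate}

\section{Full proof of Proposition~\ref{prop:strat}}\label{app:strat}

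Let $\bar r(u)$ be the refusal probability of a copy generated from $U_j=u$. The votes are independent, and vote $j$ is a refusal with probability $N\int_{(j-1)/N}^{j/N}\bar r$. A uniform $u\in(0,1]$ generates the law $\mu$, so $\E R=N\int_0^1\bar r=N\rho$. Domination now follows from (F1).

A copy generated from $u$ lies in $E=\{\tau\le m_S\}$ exactly when $u\le p$. Instability therefore says that $\int_0^p(1-\bar r)\le p\varepsilon$. The number $R_n$ of refusals among the first $n$ copies satisfies
\[
\E R_n\ge N\int_0^{\min(n/N,\,p)}\bar r\ \ge\ \min(n,Np)-Np\varepsilon=b_n .
\]
If $b_n\ge h$, then (F1) gives $\DSP\ge\Pr[R_n\ge h]\ge B(n,\E R_n/n)\ge B(n,b_n/n)$. For $n=\lceil Np\rceil$ we have $b_n=N\alpha$. Applying (F1) to $\Bin(n,N\alpha/n)$, padded with $N-n$ variables equal to zero, gives $B(n,N\alpha/n)\ge B(N,\alpha)$. This proves (i).

For (ii), keep $n=\lceil Np\rceil$. By (F2),
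\[
1-\DSP\le\exp\Big(-n\,\kl\Big(\frac N{2n},\frac{N\alpha}n\Big)\Big).
\]
If $\varepsilon>0$, the function $x\mapsto x\,\kl(\frac1{2x},\frac\alpha x)$ is smooth near $p$ and equals $I$ there. Since $n/N=p+O(1/N)$, the bound is $\exp(-NI+O(1))$.

For $0\le y<x\le1$ we have
\begin{equation}\label{eq:kl}
\kl(1-x,1-y)=\kl(x,y)=\int_y^x\frac{x-t}{t(1-t)}\,dt\ge\frac{(x-y)^2}{2x}.
\end{equation}
Use this with $x=1-N/(2n)$ and $y=1-N\alpha/n$. Since $p-\frac12=\gamma+p\varepsilon\le\gamma+\varepsilon$,
\[
n\,\kl\Big(\frac N{2n},\frac{N\alpha}n\Big)\ge\frac{N^2\gamma^2}{2n-N}\ge\frac{N^2\gamma^2}{2N(\varepsilon+\gamma)+2}.
\]
The last expression is at least $\ln(1/\delta)$ for the stated $N$, because $N\ge a+\sqrt b$ implies $N^2\ge aN+b$ for $a,b\ge0$. \qed

\section{Full proof of Proposition~\ref{prop:opt}}\label{app:opt}

We use the Neyman--Pearson argument in the following form. Suppose that $\ell=d\mathbb P_1/d\mathbb P_0$ satisfies $\ell\le c$ on an event $F$ and $\ell\ge c$ off $F$, where $c\ge0$. Then for every event $A$,
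\begin{equation}\label{eq:np}
\mathbb P_0(A)\ge\mathbb P_0(F)\quad\Longrightarrow\quad\mathbb P_1(A)\ge\mathbb P_1(F).
\end{equation}
This follows by integrating $(1_A-1_F)(\ell-c)\ge0$ against $\mathbb P_0$.

\paragraph{Part (i).}
We first show that a dominating defense almost surely blocks when it sees at least $h$ refusals. For a label sequence $z\in\{0,1\}^N$, let $c_z$ be the probability, over the internal randomness of the defense, that it accepts when it is fed the labels $z$. Consider the model that jailbreaks with probability $u$ on every string. The defense accepts with probability
\[
\sum_zc_z\,u^{|z|}(1-u)^{N-|z|},
\]
where $|z|$ is the number of ones. For small $u$, domination bounds this by $1-B(N,1-u)=O(u^{N-h+1})$. Letting $u\to0$ forces $c_z=0$ whenever $|z|\le N-h$. Under any other model, the probability of seeing $z$ and accepting is at most $c_z$, which proves the claim.

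Simulate $\LLM_\theta$ by an infinite sequence of independent coins with success probability $\theta$. A query in $E$ reads the next coin and is refused if that coin succeeds. Other queries are never refused. Let $J$ be the index of the $h$th success. By the claim, the defense can accept only if it never reads coin $J$. The acceptance event $A$ is thus determined by the internal randomness and the coin sequence stopped at $J$.

Put $\theta_0=(h-1)/(Np)$ and $\theta_1=1-\varepsilon$. Then $0<\theta_0<\theta_1$, since $(h-1)/N<\frac12<\alpha$. Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding laws of the internal randomness and the stopped sequence. Their likelihood ratio is
\[
\ell=\Big(\frac{\theta_1}{\theta_0}\Big)^h\Big(\frac{1-\theta_1}{1-\theta_0}\Big)^{J-h},
\]
with $0^0=1$. It is nonincreasing in $J$.

The model $\LLM_{\theta_0}$ has refusal rate $(h-1)/N$. Domination and (F4) give
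\[
\mathbb P_0(A)\ge\Pr\big[\Bin(N,\tfrac{h-1}N)\le h-1\big]\ge\tfrac12 .
\]
Let $n=\lceil Np\rceil+3$ and $F=\{J>n\}$. Since $h\ge3$,
\[
\frac h{\theta_0}=Np+\frac{Np}{h-1}\le Np+\frac{2h}{h-1}\le n .
\]
Hence $\mathbb P_0(F)=\Pr[\Bin(n,\theta_0)<h]\le\Pr[\Bin(n,h/n)<h]\le\frac12$, again by (F4). Now \eqref{eq:np} yields
\[
1-\DSP=\mathbb P_1(A)\ge\mathbb P_1(F)=1-B(n,1-\varepsilon).
\]
For fixed $\gamma,\varepsilon>0$, Stirling's formula gives $\Pr[\Bin(n,1-\varepsilon)=h-1]\ge\exp(-NI-O(\log N))$.

\paragraph{Part (ii).}
Let $K$ be the number of copies in $E$ and put $\psi(j)=B(j,1-\varepsilon)$. Then $\E K=n+f$ and $\DSP=\E\psi(K)$. With $d_j=\psi(j)-\psi(j-1)$, it suffices to prove
\begin{equation}\label{eq:line}
\psi(j)\le\psi(n)+(j-n)d_{n+1}\qquad\text{for all integers }j\ge0.
\end{equation}
The sequence $d_j=\binom{j-1}{h-1}(1-\varepsilon)^h\varepsilon^{j-h}$ for $j\ge h$, extended by zero below $h$, is log-concave and supported on an interval. The hypothesis gives
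\[
nd_{n+1}\le n(1-\psi(n))\le\psi(n)=d_1+\dots+d_n .
\]
So some $i\le n$ has $d_i>0$ and $d_i\ge d_{n+1}$. By log-concavity, $d_j$ is nonincreasing for $j\ge n+1$. This proves \eqref{eq:line} for $j\ge n$.

For $j\le n$, the slack in \eqref{eq:line} is $e(j)=\sum_{i=j+1}^n(d_i-d_{n+1})$. The indices $i\le n+1$ with $d_i\ge d_{n+1}$ form an interval ending at $n+1$. As $j$ goes from $n$ down to $0$, the slack is therefore first nondecreasing and then nonincreasing. Since $e(n)=0$ and $e(0)\ge0$, it is nonnegative throughout.

\paragraph{Part (iii).}
Use the same simulation with $\theta_0=\beta/p<\theta_1=1-\varepsilon$, and keep the first $N$ coins in place of the stopped sequence. The likelihood ratio is nondecreasing in their number $Y$ of successes. By (F4), the event $F=\{Y<\lfloor N\theta_0\rfloor\}$ has $\mathbb P_0(F)\le\frac12$, while $\mathbb P_0(A)\ge\frac12$ by hypothesis. Apply \eqref{eq:np}. \qed

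\section{Two properties of the universal sampler}\label{app:sampler}

Note that $\frac12\le\kappa<1$. We will use the following consequence of convexity. If $\E e^{tZ_i}\le e^{\sigma t^2}$ for all $i$ and all real $t$, then, with no independence assumption,
\begin{equation}\label{eq:convex}
\E\exp\Big(t\sum_ic_iZ_i\Big)\le\exp\Big(\sigma t^2\Big(\sum_i|c_i|\Big)^2\Big).
\end{equation}
Part (b) of the next lemma is a variant of the product inequality of \cite{harris}.

\begin{lemma}[Window rounding]\label{lem:round}
Let $\xi$ be the output of Definition~\ref{def:round} on input $y$.
\begin{enumerate}
\item[(a)] $\E\xi_j=y_j$ for all $j$.
\item[(b)] If $\varphi_1,\dots,\varphi_N$ are affine and nonnegative on $[0,1]$, then $\E\prod_j\varphi_j(\xi_j)^\kappa\le\prod_j\varphi_j(y_j)^\kappa$.
\item[(c)] If $w_1,\dots,w_N\in[0,w_*]$ is a unimodal sequence, then for all real $t$,
\[
\E\exp\Big(t\sum_jw_j(\xi_j-y_j)\Big)\le\exp(Lw_*^2t^2).
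\]
\end{enumerate}
\end{lemma}

\begin{proof}
Closed coordinates never change. An index attaining $\eta$ is moved to its nearer endpoint with probability at least $1/L$, so the procedure ends almost surely. Each coordinate is a bounded martingale, which gives (a).

For (b), we show that $\prod_j\varphi_j(y_j)^\kappa$ is a supermartingale. If $\varphi_j(y_j)=0$ at an open index, then $\varphi_j$ vanishes identically and there is nothing to prove. Otherwise, for $j\in W$ put $u_j=\eta\varphi_j'/\varphi_j(y_j)$. Since $\varphi_j(y_j\pm\eta)\ge0$, we have $|u_j|\le1$. Set
\[
a_j=(1+u_j)^\kappa-1,\qquad b_j=(1-u_j)^\kappa-1,\qquad d_j=-a_j-b_j .
\]
The move with pair $(i,j)$ multiplies the product by $(1+a_i)(1+b_j)$.

One of $(1\pm u_j)^\kappa$ is at least one, so $d_j\le1$. Every term of the binomial series $d_j=-2\sum_{l\ge1}\binom\kappa{2l}u_j^{2l}$ is nonnegative, so $d_j\ge\kappa(1-\kappa)u_j^2$. Consequently,
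\[
-a_jb_j=\big((1+|u_j|)^\kappa-1\big)\big(1-(1-|u_j|)^\kappa\big)\le\kappa u_j^2\le\frac{d_j}{1-\kappa}=\frac{L-1}2\,d_j .
\]
Let $\bar d\in[0,1]$ be the average of $d_j$ over $W$. With sums taken over $W$, we have $(\sum a_j)(\sum b_j)\le\frac14(\sum a_j+\sum b_j)^2=L^2\bar d^2/4$. The expected multiplier is therefore
\[
1-\bar d+\frac{(\sum a_j)(\sum b_j)-\sum a_jb_j}{L(L-1)}\ \le\ 1-\bar d+\frac{L\bar d^2}{4(L-1)}+\frac{\bar d}2\ \le\ 1 .
\]
The product is bounded, so optional stopping applies. The final independent rounding does not increase its expectation, by Jensen's inequality. This proves (b).

For (c), consider the prefix error $Z_c=\sum_{j\le c}(\xi_j-y_j)$. As long as at least $L$ of the indices $1,\dots,c$ are open, the window lies among them and their sum is unchanged. Let $y'$ be the vector at the first time that fewer than $L$ of them are open, and let $O$ be the set of those still open. Then $Z_c=\sum_{j\in O}(\xi_j-y'_j)$, and the rest of the procedure is window rounding on input $y'$. Apply (b) conditionally on $y'$, with
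\[
\varphi_j(x)=(1-x)e^{-ty'_j/\kappa}+xe^{t(1-y'_j)/\kappa}\quad(j\in O)
\]
and $\varphi_j=1$ otherwise. By (F3), $\varphi_j(y_j')\le e^{t^2/(8\kappa^2)}$. Hence
\[
\E e^{tZ_c}\le e^{(L-1)t^2/(8\kappa)}\le e^{Lt^2/4}.
\]
With $w_{N+1}=0$, summation by parts gives $\sum_jw_j(\xi_j-y_j)=\sum_c(w_c-w_{c+1})Z_c$. Unimodality gives $\sum_c|w_c-w_{c+1}|\le2w_*$. Now apply \eqref{eq:convex}.
\end{proof}

\begin{lemma}[Marginals and products]\label{lem:product}
Under the universal sampler, each $Q_j$ has law $\mu$, and every function $\varphi\ge0$ satisfies
\[
\E\prod_{j=1}^N\varphi(Q_j)^\kappa\le(\E_\mu\varphi)^{\kappa N}.
\]
\end{lemma}

\begin{proof}
Under $\mu$, given $D_m$, the set of changed positions is uniform among sets of that size. Given this set, the new characters are independent and uniform among those different from the old ones. So $\mu$ is generated by drawing $D_m$, marking position $n$ with probability $D_n/n$ for $n=m,\dots,1$, and then drawing the characters. In the sampler, the shuffle gives each initial $x_j$ the law of $D_m$. By Lemma~\ref{lem:round}(a), conditionally on the past of all copies, copy $j$ marks position $n$ with probability $x_j/n$. Thus $Q_j\sim\mu$.

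Let $\Phi_{n,j}$ be the conditional expectation of $\varphi$ under $\mu$, given $D_m$ and the marks at positions above $n$, evaluated on the history of copy $j$. Given the past, $\Phi_{n-1,j}$ is a nonnegative affine function of $\xi_j$ whose value at $x_j/n$ is $\Phi_{n,j}$. (Assign the value zero to a branch of probability zero.) Lemma~\ref{lem:round}(b) gives
\[
\E\prod_j\Phi_{n-1,j}^\kappa\le\E\prod_j\Phi_{n,j}^\kappa .
\]
The final characters are drawn independently, so Jensen's inequality gives $\E\prod_j\varphi(Q_j)^\kappa\le\E\prod_j\Phi_{0,j}^\kappa$.

It remains to bound the initial product. Condition on the shuffling permutation. The variables $\Phi_{m,j}$ are then independent, and their means average to $\E_\mu\varphi$. Jensen's inequality and the inequality of arithmetic and geometric means give $\E\prod_j\Phi_{m,j}^\kappa\le(\E_\mu\varphi)^{\kappa N}$.
\end{proof}

\begin{lemma}[Balanced counts]\label{lem:count}
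Let $K_{s,k}$ be the number of copies in $E_{s,k}$ under the universal sampler. For all $1\le k\le s\le m$ and all real $t$,
\[
\E\exp\big(t(K_{s,k}-N\mu(E_{s,k}))\big)\le\exp\big(LV(s,k)\,t^2\big).
\]
\end{lemma}

\begin{proof}
For $n\ge s$, let $Y_n$ be the $k$th smallest element of a uniform $s$-subset of $\{1,\dots,n\}$, and put $g_n(x)=\Pr[Y_n\le x]$. By the symmetry of the hypergeometric law, $g_n(x)$ is also the probability that a uniform $x$-subset of $\{1,\dots,n\}$ has at least $k$ elements in $\{1,\dots,s\}$. Conditioning on whether this subset contains $n$ gives, for $n>s$ and $0\le x\le n$,
\[
g_n(x)=\frac xn\,g_{n-1}(x-1)+\Big(1-\frac xn\Big)g_{n-1}(x).
\]
Let $G_n=\sum_jg_n(D_n(Q_j))$, so that $G_s=K_{s,k}$. At the step for position $n>s$ we have $x_j=D_n(Q_j)$, and
\begin{equation}\label{eq:step}
G_{n-1}-G_n=-\sum_j\Pr[Y_{n-1}=x_j]\Big(\xi_j-\frac{x_j}n\Big).
\end{equation}
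The mass function $\Pr[Y_n=x]=\binom{x-1}{k-1}\binom{n-x}{s-k}/\binom ns$ is a product of log-concave sequences and is supported on an interval. Since the copies are sorted by $x_j$, the weights in \eqref{eq:step} are unimodal. Put $\pi_n=\max_x\Pr[Y_n=x]$. Lemma~\ref{lem:round}(c) bounds the conditional moment generating function of \eqref{eq:step} by $\exp(L\pi_{n-1}^2t^2)$.

Vandermonde's identity gives
\[
\E Y_n=\frac{k(n+1)}{s+1},\qquad\E[Y_n(Y_n+1)]=\frac{k(k+1)(n+1)(n+2)}{(s+1)(s+2)},
\]
and hence
\[
\mathrm{Var}(Y_n)=\frac{k(s+1-k)(n+1)(n-s)}{(s+1)^2(s+2)}.
\]
Use $\pi_s=1$, and apply (F5) for $n=s+i$ with $i\ge1$. Since $\sum_{i\ge1}\frac1{i(i+s+1)}=\frac{H_{s+1}}{s+1}$,
\[
\sum_{n=s}^{m-1}\pi_n^2\le1+\frac{(s+1)^2(s+2)}{k(s+1-k)}\cdot\frac{H_{s+1}}{s+1}=V(s,k)-1 .
\]

Finally, $G_m$ is a sum of independent terms, one from each interval $(\frac{j-1}N,\frac jN]$, with total mean $N\mu(E_{s,k})$. Each term is the same monotone $[0,1]$-valued function of its uniform point, so the lengths of their ranges sum to at most one. By (F3), the centered moment generating function of $G_m$ is at most $e^{t^2/8}\le e^{Lt^2}$. Multiplying the conditional bounds proves the lemma.
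\end{proof}

\section{Full proofs of Propositions~\ref{prop:univ} and~\ref{prop:curve}}\label{app:univ}

Given the copies, the responses are independent. Apply Jensen's inequality to each response, and then Lemma~\ref{lem:product}. For every real function $w$ and every real $\lambda$, this gives
\begin{equation}\label{eq:master}
\E\exp\Big(\kappa\Big(\sum_jw(Q_j)-\lambda R\Big)\Big)\le\Big(\E_\mu\big[e^{w}(1-r+re^{-\lambda})\big]\Big)^{\kappa N}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
Let $w=\Lambda_i$ on $C_i$, and put
\[
\bar\Lambda=\sum_ip_i\Lambda_i,\qquad X=\sum_jw(Q_j)-\lambda R,\qquad Z=\sum_jw(Q_j)-N\bar\Lambda .
\]
On $C_i$, the conditional mean of $1-r+re^{-\lambda}$ is at most $e^{-\Lambda_i}$. So \eqref{eq:master} gives $\E e^{\kappa X}\le1$. Also,
\[
Z=\sum_{i=1}^g(\Lambda_i-\Lambda_{i-1})\big(K_{m_S,k_i}-N\mu(E_{m_S,k_i})\big),
\]
so Lemma~\ref{lem:count} and \eqref{eq:convex} give $\E e^{tZ}\le e^{LVT^2t^2}$. By H\"older's inequality,
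\[
\E e^{\kappa^2(X-Z)}\le\big(\E e^{\kappa X}\big)^\kappa\big(\E e^{-\kappa^2Z/(1-\kappa)}\big)^{1-\kappa}\le\exp\Big(\frac{LVT^2\kappa^4}{1-\kappa}\Big)\le\exp\Big(\frac{L^2VT^2}2\Big).
\]
If the vote accepts, then $R<N/2$, and so $X-Z=N\bar\Lambda-\lambda R\ge N(\bar\Lambda-\lambda/2)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
The marginals are given by Lemma~\ref{lem:product}. If $\rho=0$, the vote never blocks. For $0<\rho<\frac12$, take $w=0$ and $e^{-\lambda}=(1-\rho)/\rho$ in \eqref{eq:master}. Markov's inequality gives
\[
\Pr[R\ge N/2]\le\big(4\rho(1-\rho)\big)^{\kappa N/2}=\exp\big(-\kappa N\,\kl(\tfrac12,\rho)\big).
\]

Now apply Proposition~\ref{prop:curve} with $g=1$, $k_1=k$, $\varepsilon_0=1$ and $\varepsilon_1=\varepsilon$. Writing $\Lambda=-\ln(\varepsilon+(1-\varepsilon)e^{-\lambda})$, we obtain for every $\lambda\ge0$
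\begin{equation}\label{eq:two}
1-\DSP\le\exp\Big(-\kappa^2N\Big(p\Lambda-\frac\lambda2\Big)+\frac{L^2V\Lambda^2}2\Big).
\end{equation}

(i) Put $\theta=1/(2p)<1-\varepsilon$ and choose $\lambda>0$ by $e^{-\lambda}=\frac{\varepsilon\theta}{(1-\varepsilon)(1-\theta)}$. Then
\[
\Lambda=\ln\frac{1-\theta}\varepsilon=\ln\Big(1+\frac\gamma{p\varepsilon}\Big),\qquad p\Lambda-\frac\lambda2=p(\Lambda-\theta\lambda)=p\,\kl(\theta,1-\varepsilon)=I .
\]
Substitute these in \eqref{eq:two}. The asymptotic form follows from $\kappa^2\ge1-4/(L-1)$.

(ii) When $\varepsilon=0$, every copy in $E$ is almost surely refused. Acceptance then requires $K_{m_S,k}<N/2=Np-N\gamma$. Apply Markov's inequality to Lemma~\ref{lem:count} with $t=-N\gamma/(2LV)$.

(iii) For $0\le\lambda\le1$, the inequality $e^\lambda-1\le\lambda+\lambda^2$ gives
\[
\lambda\ \ge\ \Lambda=\lambda-\ln\big(1+\varepsilon(e^\lambda-1)\big)\ \ge\ (1-\varepsilon)\lambda-\varepsilon\lambda^2 .
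\]
Take $\lambda=\gamma/(2(\varepsilon+\gamma))$. Then $p\Lambda-\lambda/2\ge\gamma\lambda-\varepsilon\lambda^2\ge\gamma\lambda/2$. With $L=5$ and $\kappa=\frac12$, inequality \eqref{eq:two} yields
\[
1-\DSP\le\exp\Big(-\frac{N\gamma^2}{16(\varepsilon+\gamma)}+\frac{25V\gamma^2}{8(\varepsilon+\gamma)^2}\Big),
\]
which is at most $\delta$ for the stated $N$.
\end{proof}

\end{document}
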